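\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{; }{a}{,}{,}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem*{Hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Nearly Efficient Markov Equilibria and Zonal Attachment]{Nearly Efficient Markov Equilibria and Zonal Attachment for Fast-Migrating Renewable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Markov perfect equilibria of extraction games in which a renewable resource migrates quickly between regions and agents have isoelastic utilities. For two regions we allow analytic growth laws with bounded per-capita rates, possibly local and nonconcave. We characterize, up to boundary cases, the regular extraction rules that are limits of equilibria in Lipschitz stationary strategies. The condition is that each agent's marginal valuation of the total stock, in units of her own catch, be at least the share of the stock that resides in her region. With common preferences and standard concave growth, it follows that smooth equilibria come arbitrarily close to efficiency, from every initial state and at a fixed discount rate. Away from the steady state, the only efficient division with positive shares that they can approach is the one by zonal attachment. In the network model of De Feo, Fabbri, Faggian and Freni with logistic or log-type growth, we obtain nearly efficient smooth equilibria for two agents on reversible networks. For any number of agents with uniform exchange with a set of reserves, we obtain nearly efficient equilibria with a single discontinuity.
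\end{abstract}

\maketitle

\section{Introduction}

An exclusive right to fish in one region is a weak form of property when the fish move. The faster they move, the closer the regions come to forming a single pool. For a single pool, the standard prediction since \citet{LM80} is that agents who use Markov strategies extract too much.

Recent work carries this prediction over to networks. \citet{FFF20,FFF24} solve spatial extraction games with linear growth. \citet{DFFF25} treat nonlinear growth, when congestion depends on the total mass, the agents are identical, and utility is matched to the growth law. They exhibit an equilibrium in which everybody extracts a fixed fraction of the total mass, and this fraction exceeds the planner's. It remains to be seen whether overexploitation is a property of the game or only of that equilibrium, and which outcomes are possible without those special assumptions.

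We show that the spatial game has very different equilibria, even in the limit of fast migration where it most resembles a single pool. An agent who overharvests lowers her own stock relative to the others. The spatial distribution therefore records who has recently taken what, and a Markov strategy can respond to this record. Fast migration makes the record small, but it also keeps it up to date.

Our main results concern two regions and two agents with isoelastic utilities. Preferences may differ. Growth is analytic with bounded per-capita rates, and the total stock is confined to a bounded invariant range. Let $\zeta_i$ be the long-run share of the stock that migration assigns to region $i$. For an extraction rule of the pooled model, call \emph{stake} of agent $i$ the ratio $a_i$ between her marginal value of the total stock and her marginal utility. A smooth Markov equilibrium of the pooled game requires $a_i=1$. We prove that for the limits of spatial equilibria this equation is replaced by the inequality
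\[
a_i\ \ge\ \zeta_i,\qquad i=1,2 .
\]
Every regular rule that satisfies it with a uniform margin is the limit of exact equilibria in smooth strategies (Theorem \ref{thm:folk}). No sequence of Lipschitz equilibria converges to a regular rule that violates it at a nonstationary initial stock (Theorem \ref{thm:conv}).

Efficiency requires $a_1+a_2=1$, and $\zeta_1+\zeta_2=1$. So, with common preferences and standard concave growth, exactly one efficient rule with positive shares survives (Theorem \ref{thm:zonal}). It extracts the planner's total and divides it in the proportions $\zeta_1:\zeta_2$. This is the principle of \emph{zonal attachment} used in agreements on shared fish stocks. \citet{Han13} takes that principle as given and asks whether countries gain by accepting it. Here it is derived from equilibrium behaviour.

We then return to the model of \citet{DFFF25} with logistic or log-type growth, again with fast migration. For two agents, nearly efficient smooth equilibria exist on all reversible networks that satisfy their inflow condition (Theorem \ref{thm:net}). For any number of agents, reserves that exchange stock uniformly with the exploited area support a nearly efficient equilibrium with one jump (Theorem \ref{thm:res}). Starting from the unexploited distribution, this equilibrium follows the planner's policy exactly after a short transient.

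The closest earlier results have one state variable. \citet{TM90} and \citet{DL93} find nonlinear Markov equilibria whose steady states approach the cooperative one as the discount rate vanishes; the domain of these strategies is a known difficulty \citep{Row07}. \citet{DS96} obtain a similar conclusion for a productive asset with discontinuous strategies, and Theorem \ref{thm:res} transfers their device to a fast variable. \citet{JW26} develop the theory of discontinuous strategies. \citet{MR05} give conditions under which a Markov equilibrium is exactly efficient, and \citet{Han97} sustains cooperation in a fishery by history-dependent threats. Theorem \ref{thm:zonal} needs no vanishing discount rate, no jumps and no dependence on history, and it applies to all initial states.

Two further ideas have antecedents. \citet{BL08} sustain cooperation by adding to a game a state variable that records past conduct; in our model migration supplies such a variable. \citet{GC78} and \citet{KK79} observed in linear-quadratic games that feedback equilibria need not converge to those of the reduced game when some dynamics become fast. We determine the limits in a nonlinear game.

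The technical obstacle is that Hamilton--Jacobi--Bellman (HJB) systems of games with several states are in general ill posed \citep{BS04}. We rewrite our system as an evolution equation in the share of the first region. This rests on a global analysis of two algebraic equations, which is where the inequality $a_i>\zeta_i$ enters. The effective duration of the evolution tends to zero as migration speeds up. The Cauchy--Kovalevskaya method, normally a local tool, then gives a solution on the whole state space.

Section \ref{sec:model} sets up the model and Section \ref{sec:planner} describes the efficient rules. Section \ref{sec:game} states the results on the game, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

\section{The Model}\label{sec:model}

\subsubsection*{State and control variables}
The regions are the nodes $N=\{1,\dots,n\}$ of a network. One agent is active at each node of $F=\{1,\dots,f\}$, with $f\ge2$, and the other nodes are reserves. The stock and the extraction rate at node $i$ are $X_i(t)$ and $c_i(t)\ge0$, with $c_i=0$ for $i\notin F$. We write $\e=(1,\dots,1)^\top$, and $m=\langle x,\e\rangle$ for the total mass of a state $x$.

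The flow from $i$ to $j\ne i$ is $\nu b_{ij}X_i$, where $b_{ij}\ge0$ and $\nu>0$ is the \emph{speed of migration}. Let $B=(b_{ij})$, with $b_{ii}=0$, and let $D$ be diagonal with entries $-\sum_jb_{ij}$. The state equation is
\begin{equation}\label{eq:state}
X'=g(X)+\nu(D+B^\top)X-c,\qquad X(0)=x,\qquad g_i(x)=x_i\varphi_i(x).
\end{equation}
We fix $M<\infty$ such that $\langle g(x),\e\rangle\le0$ whenever $x\ge0$ and $m=M$. No extraction plan can push the total mass above $M$, and we take as state space
\[
\X=\{x\in\mathbb R^n_+:\ 0<m\le M\}.
\]
A locally integrable plan $c\ge0$ is \emph{feasible} if its trajectory stays in $\X$. The next two hypotheses are in force throughout.

\begin{Hypothesis}[N]
The network is strongly connected, and each active node receives an inflow from every other node: $b_{ji}>0$ for $i\in F$ and $j\ne i$.
\end{Hypothesis}

This is the type of network for which \citet{DFFF25} solve the game. We denote by $\zeta$ the positive vector with $(D+B^\top)\zeta=0$ and $\langle\zeta,\e\rangle=1$.

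\begin{Hypothesis}[U]
Agent $i$ maximizes $J_i=\int_0^\infty e^{-\rho_it}u_i(c_i(t))\,dt$. Here $\rho_i>0$, $\sigma_i>0$, and $u_i(c)=c^{1-\sigma_i}/(1-\sigma_i)$, or $u_i(c)=\ln c$ if $\sigma_i=1$.
\end{Hypothesis}

We work in two frameworks. The first has two regions and general growth.

\begin{Hypothesis}[L]
We have $n=f=2$, with the normalization $b_{12}=\zeta_2$, $b_{21}=\zeta_1$. Each $\varphi_i$ is continuous on $\X\cup\{0\}$. The function $(s,y)\mapsto\varphi_i(e^sy,e^s(1-y))$ has a bounded holomorphic extension to the points of $\mathbb C^2$ within some positive distance of $(-\infty,\ln M]\times[0,1]$.
\end{Hypothesis}

By Cauchy's estimates, (L) implies that $g$ is Lipschitz.

\begin{Example}
The regularity in (L) holds whenever $\varphi_1$ and $\varphi_2$ are real analytic near the closed triangle $\X\cup\{0\}$. This covers patch-level logistic growth $\varphi_i=\Gamma_i(1-x_i/K_i)$, the Ricker and Beverton--Holt laws with mortality, and polynomial Allee effects. It also holds for the law (S1) below.
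\end{Example}

The second framework has any number of nodes and aggregate congestion. We keep the labels of \citet{DFFF25}.

\begin{Hypothesis}[A]
All agents have the same $\rho$ and $\sigma$, and $\varphi_i(x)=\varphi(m)$. For some $\Gamma,K>0$, one of the following holds:
\begin{itemize}
\item[(S1)] $\varphi(m)=\Gamma(1-m^{\sigma-1}/K)$ and $\sigma>1$;
\item[(S3)] $\varphi(m)=\Gamma(1-\ln m/K)$ and $\sigma=1$.
\end{itemize}
\end{Hypothesis}

We do not treat their power law (S2).

\subsection{The pooled model}
When $\nu$ is large, the state moves quickly towards the ray through $\zeta$. This suggests the \emph{pooled model}
\begin{equation}\label{eq:pool}
m'=G(m)-\sum_{i\in F}c_i,\qquad G(m)=\langle g(m\zeta),\e\rangle .
\end{equation}
Under (A), the total mass obeys \eqref{eq:pool} exactly.

A \emph{rule} is a locally Lipschitz map $\bar c:(0,M]\to(0,\infty)^f$. We write $\bar m(t)$ for the solution of \eqref{eq:pool} under $c=\bar c(m)$, and $W_i(m)$ for the resulting payoff of agent $i$ when $\bar m(0)=m$.

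\begin{Definition}
A rule is \emph{regular} if each $W_i$ is finite and $C^1$, and if $\bar c_i(m)/m$ and $m^{\sigma_i}W_i'(m)$ extend to positive continuous functions on $[0,M]$. The \emph{stake} of agent $i$ is
\[
a_i(m)=\frac{W_i'(m)}{u_i'(\bar c_i(m))}.
\]
\end{Definition}

The stake is the amount of her own catch that agent $i$ would give up for one more unit of common stock. The payoffs of a regular rule satisfy
\begin{equation}\label{eq:W}
\rho_iW_i=u_i(\bar c_i)+W_i'\Big(G-\sum_j\bar c_j\Big).
\end{equation}
The first-order condition for a Markov equilibrium of the pooled game is $a_i\equiv1$.

\section{The Social Planner Problem}\label{sec:planner}

To discuss efficiency in framework (L), we add the usual assumptions of the optimal growth model.

\begin{Hypothesis}[C]
Both agents have the same $\rho$ and $\sigma$. Moreover $G''<0$ on $(0,M]$, and $G'(0)>\rho>(1-\sigma)G'(0)$.
\end{Hypothesis}

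Parts $(i)$ and $(ii)$ below are standard \citep[see][for the phase diagram]{Cass65}. Part $(iii)$ shows that the pooled optimum is the right benchmark for the spatial economy.

\begin{Proposition}[Efficient and proportional rules]\label{prop:planner}
Assume (L) and (C), and define $m^*$ by $G'(m^*)=\rho$.
\begin{itemize}
\item[$(i)$] There are smooth functions $C>0$ and $W$ on $(0,M]$ with
\begin{equation}\label{eq:planner}
\rho W=u(C)+W'(G-C),\qquad W'=u'(C).
\end{equation}
The function $G-C$ has the sign of $m^*-m$, and $C(m)/m$ has a limit in $(0,G'(0))$ as $m\to0$.
\item[$(ii)$] Let $k_i>0$ and suppose that $\Lambda:=\sigma+(1-\sigma)\sum_jk_j>0$. The \emph{proportional rule} $\bar c_i=k_iC$ is regular, with constant stakes $a_i=k_i/\Lambda$. Its payoffs are
\[
W_i^k=\frac{k_i^{1-\sigma}}{\Lambda}\,W\quad(\sigma\ne1),\qquad
W_i^k=W+\frac{\ln k_i+1-\sum_jk_j}{\rho}\quad(\sigma=1).
\]
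\item[$(iii)$] Let $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$, and let $x\in\X$. There is a constant $\kappa$ such that, for all $\nu$, every plan feasible from $x$ satisfies
\[
\sum_i\alpha_i^\sigma J_i\le\sum_i\alpha_i^\sigma W_i^\alpha(m)+\frac\kappa\nu .
\]
\end{itemize}
\end{Proposition}

Thus $C$ is the planner's total extraction. We call $\bar c_i=\alpha_iC$ the \emph{efficient rule with shares $\alpha$}. Its stakes are $a_i=\alpha_i$.

In framework (A) the planner's total extraction is $C(m)=\Theta m$ \citep[Theorem 1]{DFFF25}, where
\[
\Theta=\frac{\rho+\Gamma(\sigma-1)}{\sigma}\ \text{ under (S1)},\qquad
\Theta=\rho+\frac\Gamma K\ \text{ under (S3)}.
\]
Equation \eqref{eq:planner} holds with $W=\Theta^{-\sigma}u(m)+\text{const}$. Part $(ii)$ then holds for any number of agents, with the same proof.

\section{Strategic interaction}\label{sec:game}

We use the strategies of \citet{DFFF25}, restricted to $\X$. The set $\mathbb A_i$ consists of the Lipschitz maps $\psi_i:\X\to[0,\infty)$ that take no more than the inflow when region $i$ is empty:
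\begin{equation}\label{eq:bdry}
\psi_i(x)\le\nu\sum_{j}b_{ji}x_j\qquad\text{if }x_i=0.
\end{equation}
Such a profile generates a unique trajectory in $\X$ from each $x$. We denote the resulting payoffs by $V^i(x)$.

\begin{Definition}
A profile $\psi\in\prod_i\mathbb A_i$ is a \emph{Markov perfect equilibrium} (MPE) if, for all $x\in\X$ and $i\in F$, the payoff $V^i(x)$ is finite and no control $c_i(\cdot)$ that is feasible against $\psi_{-i}$ gives agent $i$ more.
\end{Definition}

Deviations are arbitrary controls, so they include all other Markov strategies.

\subsection{A folk theorem for two regions}

\begin{Theorem}[Sufficiency]\label{thm:folk}
Assume (L). Let $\bar c$ be a regular rule with
\[
\inf_{0<m\le M}a_i(m)>\zeta_i,\qquad i=1,2.
\]
There is $L>0$ such that, for every $\eps>0$ and all sufficiently large $\nu$, the game has an MPE $\psi$ with the following properties:
\begin{itemize}
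\item[$(i)$] $\psi_i\in C^\infty(\X)$ and $0<\psi_i(x)\le Lm$;
\item[$(ii)$] $|V^i(x)-W_i(m)|\le\eps\,m^{1-\sigma_i}$ for all $x\in\X$;
\item[$(iii)$] along the equilibrium path from any initial state,
\[
|c_i(t)-\bar c_i(m(t))|\le\eps\,m(t)\qquad\text{for all }t\ge\eps .
\]
\end{itemize}
\end{Theorem}

The proof occupies Appendix \ref{app:folk}. The strategies respond to the net flow from region 1 to region 2. Suppose $a_1<1$, so that agent 1 is tempted to take more than the rule prescribes. If she does, the flow into region 2 falls, and agent 2 raises his own extraction. The response is just strong enough to cancel the temptation, and it is optimal for agent 2 given the response of agent 1.

Call a rule \emph{sustainable from $x$} if there are speeds $\nu\to\infty$ and corresponding MPEs such that the extraction paths from $x$ converge to $\bar c(\bar m(\cdot))$ in $L^1_{loc}([0,\infty))$, and the payoffs at $x$ converge to $W_i(m)$. By Gronwall's lemma, the rules of Theorem \ref{thm:folk} are sustainable from every state. The next result is the converse. It assumes neither differentiable values nor a common bound on the Lipschitz constants.

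\begin{Theorem}[Necessity]\label{thm:conv}
Assume (L).
\begin{itemize}
\item[$(i)$] Suppose that $g_i(x)+\nu\zeta_ix_j$ is nondecreasing in $x_j$ for $j\ne i$. (This holds for large $\nu$, and for every $\nu$ if growth is local.) Then along every path of every MPE, at all times with $c_i>0$,
\begin{equation}\label{eq:ineq}
X_j'\,\big[\rho_iV^i(X)-u_i(c_i)-u_i'(c_i)X_i'\big]\ge0,\qquad j\ne i.
\end{equation}
\item[$(ii)$] If a regular rule is sustainable from $x$ and $G(m)\ne\bar c_1(m)+\bar c_2(m)$, then $a_i(m)\ge\zeta_i$ for $i=1,2$.
\end{itemize}
\end{Theorem}

The intuition is as follows. Of an extra unit of stock, the fraction $\zeta_i$ sits in region $i$, where agent $i$ can harvest it. The rest cannot hurt her, because her rival's stock follows a scalar equation and such equations preserve order.

\subsection{Efficiency and zonal attachment}

\begin{Theorem}[Zonal attachment]\label{thm:zonal}
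Assume (L) and (C).
\begin{itemize}
\item[$(i)$] For every $\eps>0$ and all sufficiently large $\nu$, there is an MPE in $C^\infty$ strategies such that, from every $x\in\X$,
\begin{gather*}
|V^i(x)-W^\zeta_i(m)|\le\eps\,m^{1-\sigma},\qquad \limsup_{t\to\infty}|m(t)-m^*|\le\eps,\\
|c_i(t)-\zeta_iC(m(t))|\le\eps\,m(t)\quad\text{for all }t\ge\eps .
\end{gather*}
\item[$(ii)$] Fix $x\in\X$ with $m\ne m^*$. Suppose that, along a sequence of MPEs with $\nu\to\infty$, the payoffs at $x$ converge to those of the efficient rule with shares $\alpha_1,\alpha_2>0$. Then $\alpha=\zeta$.
\item[$(iii)$] A proportional rule is sustainable from every state if and only if $k_i\ge\zeta_i\Lambda$ for $i=1,2$.
\end{itemize}
\end{Theorem}

In particular, the equal division chosen by a utilitarian planner is sustainable from every state exactly when $\zeta_1=\zeta_2$.

\begin{Example}
Take two regions and (S1) with $\sigma=2$ and $\rho<\Gamma<2\rho$. In the equilibrium of \citet{DFFF25}, total extraction is $\frac23(\rho+\Gamma)m>\Gamma m$, so the stock tends to zero. For large $\nu$, the same game has a smooth equilibrium in which the stock, from any initial state, ends up close to $m^*=K(\Gamma-\rho)/(2\Gamma)$.
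\end{Example}

\begin{Remark}
With patch-level crowding, the spatial distribution affects total growth. The variable on which our strategies condition is then part of the payoff-relevant state.
\end{Remark}

\subsection{Networks and many agents}

We now turn to framework (A). A network is \emph{reversible} if $\zeta_ib_{ij}=\zeta_jb_{ji}$ for all $i,j$. Symmetric diffusion is an example.

\begin{Theorem}[Two agents on a network]\label{thm:net}
Assume (A) and $f=2$. Suppose that $D+B$ has a real eigenvector $\ell$ with $\ell_1>0>\ell_2$; every reversible network has one. Put
\[
\alpha_1=\frac{-\ell_2}{\ell_1-\ell_2},\qquad\alpha_2=\frac{\ell_1}{\ell_1-\ell_2}.
\]
For every $\eps>0$ and all sufficiently large $\nu$, there is an MPE in $C^\infty$ strategies such that, from every $x\in\X$,
\[
|V^i(x)-W_i^\alpha(m)|\le\eps\,m^{1-\sigma},\qquad
|c_i(t)-\alpha_i\Theta m(t)|\le\eps\,m(t)\quad\text{for all }t\ge\eps .
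\]
\end{Theorem}

For more agents we use the reserves as a record of total extraction.

\begin{Hypothesis}[R]
There is at least one reserve. The rate $\beta=\sum_{j\notin F}b_{ij}$ is the same for all $i\in F$, and the rate $\beta'=\sum_{j\in F}b_{ij}$ is the same for all $i\notin F$. We rescale $\nu$ so that $\beta+\beta'=1$.
\end{Hypothesis}

Let $y$ be the share of the total mass that lies in the reserves. A \emph{threshold strategy} equals $\psi^+$ on $\{y\ge y^*\}$ and $\psi^-$ on $\{y<y^*\}$, where $\psi^\pm$ are smooth and Lipschitz up to the threshold and satisfy \eqref{eq:bdry}. Outcomes are understood in Filippov's sense: on $\{y=y^*\}$, an agent who follows the strategy may extract any amount between $\psi^+$ and $\psi^-$. A profile is an equilibrium if, from every state, it has a unique outcome and no outcome of a unilateral deviation is better for the deviator.

\begin{Theorem}[Any number of agents]\label{thm:res}
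Assume (A) and (R). Let $\bar V(m)$ be each agent's payoff under the planner's policy $c_i=\Theta m/f$. There is $\kappa>0$ such that, for all sufficiently large $\nu$, the game has a symmetric equilibrium in threshold strategies, with $y^*=\nu\beta/(\nu-\Theta)$, for which:
\begin{itemize}
\item[$(i)$] $|V^i(x)-\bar V(m)|\le\kappa\,\frac{\ln\nu}{\nu}\,m^{1-\sigma}$ on $\X$, and $V^i=\bar V$ on $\{y=y^*\}$;
\item[$(ii)$] from every state with $y\le y^*$, each agent extracts exactly $\Theta m(t)/f$ at all times $t\ge\kappa\,\frac{\ln\nu}{\nu}$.
\end{itemize}
\end{Theorem}

An unexploited stock settles at $y=\beta<y^*$, so $(ii)$ applies to it. The reserves have no biological advantage in this model. They help only because their share reveals how much has been extracted.

\section{Conclusions}\label{sec:concl}

Fast migration makes a distributed resource behave physically like a single pool, but it does not make the game a common-pool game. With two regions, the equilibrium condition $a_i=1$ of the pool relaxes to $a_i\ge\zeta_i$. Under common preferences and concave growth this leaves room for one efficient rule, the division of the planner's catch by zonal attachment.

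Our results say which outcomes are equilibria, not which equilibrium will be played. The required speed of migration is not explicit, and it depends on the rule, on $\eps$ and on $M$. We do not know whether continuous strategies can approach efficiency with three or more agents.

\appendix

\section{Technical Proofs}\label{app}

The letter $\kappa$ denotes positive constants that do not depend on $\nu$ and may change from line to line.

\subsection{Preliminary estimates and verification}

Integrating the equation for the total mass shows that every feasible plan satisfies
\begin{equation}\label{eq:catch}
\int_T^{T+1}c_i\,dt\le\kappa\,m(T)^\gamma .
\end{equation}
If the $\varphi_i$ are bounded, this holds with $\gamma=1$ by Gronwall's lemma. Under (S3) it holds with $2\gamma=e^{-\Gamma/K}$. Indeed, $(\ln m)'\le\Gamma(1-\ln m/K)$ gives $m(t)\le\kappa m(T)^{2\gamma}$ on $[T,T+1]$, and $G(m)\le\kappa m^{1/2}$. Consequently $J_i$ is well defined in $[-\infty,\infty)$, and
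\begin{equation}\label{eq:tail}
\int_T^\infty e^{-\rho_it}\big(c_i+u_i(c_i)^+\big)\,dt\le\kappa e^{-\rho_iT}.
\end{equation}

Under (L), let $S=\nu(\zeta_2X_1-\zeta_1X_2)$ be the net flow from region 1 to region 2. Then $X-m\zeta=(S,-S)/\nu$ and $|S(0)|\le\nu M$. From \eqref{eq:state},
\begin{equation}\label{eq:flow}
S(t)=e^{-\nu t}S(0)+\int_0^t\nu e^{-\nu(t-\tau)}\big[\zeta_2(g_1-c_1)-\zeta_1(g_2-c_2)\big]\,d\tau .
\end{equation}
Together with \eqref{eq:tail}, this gives for every feasible plan
\begin{equation}\label{eq:mix}
\int_0^\infty e^{-\rho_it}\,|X-m\zeta|\,dt\le\kappa/\nu .
\end{equation}

\begin{Lemma}[Verification]\label{lem:ver}
Let $\psi\in\prod_i\mathbb A_i$ be positive. Let $V^i\in C^1(\X)$ be bounded above, and bounded below by a multiple of $-(1+u_i(m)^-)$. Suppose that, for $i\in F$,
\begin{equation}\label{eq:hjb}
\rho_iV^i=u_i(\psi_i)+\big\langle\nabla V^i,\ g(x)+\nu(D+B^\top)x-\psi\big\rangle,\qquad u_i'(\psi_i)=\partial_{x_i}V^i .
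\end{equation}
Then $\psi$ is an MPE with payoffs $V^i$.
\end{Lemma}

\begin{proof}
By concavity of $u_i$, every control of agent $i$ gives
\begin{equation}\label{eq:dpp}
\tfrac{d}{dt}V^i(X)\le\rho_iV^i(X)-u_i(c_i)\quad\text{a.e.},
\end{equation}
with equality if $c_i=\psi_i(X)$. In the case of equality, the upper bound on $V^i$ yields $J_i\ge V^i(x)$.

Now take any control with $J_i>-\infty$. As in \citet{DFFF25}, Jensen's inequality and \eqref{eq:catch} give
\[
e^{-\rho_iT}u_i\big(\kappa m(T)^\gamma\big)\ge e^{-\rho_iT}\int_T^{T+1}u_i(c_i)\,dt\longrightarrow0 .
\]
Hence $e^{-\rho_iT}u_i(m(T))^-\to0$, and so $\liminf e^{-\rho_iT}V^i(X(T))\ge0$. Integrating \eqref{eq:dpp} gives $J_i\le V^i(x)$.
\end{proof}

All strategies constructed below satisfy $\psi_j\le Lm$ with $L$ independent of $\nu$. By (N), condition \eqref{eq:bdry} then holds strictly for large $\nu$. In that case the stock of an agent who does not deviate is positive at all $t>0$. So the exclusion of the origin from $\X$ removes no deviation.

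\subsection{Proofs for Section \ref{sec:planner}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:planner}}]
$(i)$ The system
\[
m'=G(m)-c,\qquad c'=c\,(G'(m)-\rho)/\sigma
\]
has a saddle at $(m^*,G(m^*))$, whose stable manifold has slope greater than $\rho$. The left branch lies in the backward invariant region $\{m<m^*,\ 0<c<G\}$, and in backward time it tends monotonically to the origin. The right branch lies in $\{m>m^*,\ c>G\}$, and in backward time it increases until $m=M$. So the manifold is the graph of a smooth $C>0$, and $G-C$ has the stated sign.

Define $\rho W=u(C)+u'(C)(G-C)$. Differentiating, and using $\sigma C'(G-C)=C(G'-\rho)$, we get $W'=u'(C)$.

Along the left branch, in backward time, the ratio $\xi=m/c$ solves $\xi'=1-\theta\xi$, where $\theta=G/m-(G'-\rho)/\sigma$. By (C), $\theta$ tends to
\[
\theta_0=\big(\rho-(1-\sigma)G'(0)\big)/\sigma\in(0,G'(0)).
\]
Hence $\xi\to1/\theta_0$, that is, $C(m)/m\to\theta_0$.

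$(ii)$ By \eqref{eq:planner}, the functions $W_i^k$ solve \eqref{eq:W}, and $(W_i^k)'=(k_i/\Lambda)\,u'(k_iC)$. This gives the stakes and the limits required for regularity. It also gives the bounds of Lemma \ref{lem:ver}. The proof of that lemma, applied to the path of the rule, shows that $W^k_i$ is the payoff.

$(iii)$ We may assume $J_i>-\infty$. Let $\bar m(t)$ and $\bar c_i(t)=\alpha_iC(\bar m(t))$ be the efficient path. The price $P(t)=e^{-\rho t}u'(C(\bar m(t)))$ satisfies $P'=-G'(\bar m)P$ and $P\le\kappa e^{-\rho t}$. Put
\[
\mathcal D_i=u(\bar c_i)+u'(\bar c_i)(c_i-\bar c_i)-u(c_i)\ge0 .
\]
Since $G$ is concave and $g$ is Lipschitz,
\[
\sum_i(c_i-\bar c_i)\le G'(\bar m)(m-\bar m)-(m-\bar m)'+\kappa|X-m\zeta| .
\]
Multiply by $P$ and integrate. The first two terms on the right give $-(P(m-\bar m))'$, whose integral vanishes. Using $\alpha_i^\sigma u'(\bar c_i)=u'(C)$ and \eqref{eq:mix}, we obtain
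\begin{equation}\label{eq:gap}
\sum_i\alpha_i^\sigma\Big(J_i-W_i^\alpha(m(0))+\int_0^\infty e^{-\rho t}\mathcal D_i\,dt\Big)\le\frac\kappa\nu ,
\end{equation}
which implies the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:folk}. Solving the HJB system}\label{app:folk}

Use the variables $s=\ln m\in I:=(-\infty,\ln M]$, $y=x_1/m$ and $h_i=c_i/m$, and set $H=h_1+h_2$. Put
\[
\phi=y\varphi_1+(1-y)\varphi_2,\qquad\chi=y(1-y)(\varphi_1-\varphi_2),\qquad Z=\nu(y-\zeta_1)-\chi .
\]
The state equation becomes
\begin{equation}\label{eq:sy}
s'=\phi-H,\qquad y'=v:=-Z-(1-y)h_1+yh_2 .
\end{equation}
Let $\iota_i=1/\rho_i$ if $\sigma_i=1$, and $\iota_i=0$ otherwise. Write $V^i=m^{1-\sigma_i}U_i(s,y)+\iota_is$, and set
\begin{equation}\label{eq:par}
\pi_i=\partial_yU_i,\qquad p_i=\partial_sU_i+(1-\sigma_i)U_i+\iota_i,\qquad\lambda_i=\rho_iU_i-p_i\phi .
\end{equation}
We have $m\partial_{x_1}=\partial_s+(1-y)\partial_y$ and $m\partial_{x_2}=\partial_s-y\partial_y$. So \eqref{eq:hjb} is equivalent to
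\begin{equation}\label{eq:alg}
\begin{gathered}
u_i(h_i)-p_iH+\pi_iv=\lambda_i\qquad(i=1,2),\\
u_1'(h_1)=p_1+(1-y)\pi_1,\qquad u_2'(h_2)=p_2-y\pi_2 .
\end{gathered}
\end{equation}
We regard \eqref{eq:alg} as a system for $\pi$ with parameters $(Z,y,p,\lambda)$, in which the second line defines $h$.

For the given rule, write $W_i=m^{1-\sigma_i}\bar U_i+\iota_is$, and put $\bar h_i=\bar c_i/m$ and $\bar p_i=m^{\sigma_i}W_i'$. By \eqref{eq:W},
\begin{equation}\label{eq:lbar}
\bar\lambda_i:=\rho_i\bar U_i-\bar p_i\,\phi(s,\zeta_1)=u_i(\bar h_i)-\bar p_i\bar H .
\end{equation}
Hence $\bar h$, $\bar p$, $\bar\lambda$, $\bar U$ and $\partial_s\bar U$ are continuous functions of $m\in[0,M]$. So is
\[
Z_0(m)=\zeta_1\bar h_2-\zeta_2\bar h_1 .
\]
The assumption on the stakes says that $\zeta_iu_i'(\bar h_i)<\bar p_i$ on $[0,M]$.

The next lemma is the core of the proof.

\begin{Lemma}\label{lem:cell}
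For $y=\zeta_1$, $p=\bar p(m)$ and $\lambda=\bar\lambda(m)$, system \eqref{eq:alg} has a solution $\pi^0(Z,m)$, with associated $h^0$ and $v^0$, that is continuous on $\mathbb R\times[0,M]$. Moreover:
\begin{itemize}
\item[$(a)$] the Jacobian of the system with respect to $\pi$ is invertible at this solution;
\item[$(b)$] $h^0(Z_0(m),m)=\bar h(m)$, and $v^0$ has the sign of $Z_0(m)-Z$;
\item[$(c)$] $|\pi^0|\le\kappa/(1+|Z|)$.
\end{itemize}
\end{Lemma}

\begin{proof}
At $y=\zeta_1$ we may take $h$ as the unknown. With $q_i=u_i'(h_i)$, we have $\pi_1=(q_1-p_1)/\zeta_2$ and $\pi_2=(p_2-q_2)/\zeta_1$. Define
\[
n_1=p_1-\zeta_1\pi_1=\frac{p_1-\zeta_1q_1}{\zeta_2},\qquad
n_2=p_2+\zeta_2\pi_2=\frac{p_2-\zeta_2q_2}{\zeta_1}.
\]
Up to scale, $n_i$ is the value to agent $i$ of her rival's stock. The equations can be rewritten as
\begin{equation}\label{eq:exp}
u_i(h_i)-q_ih_i-n_ih_j-\pi_iZ=\lambda_i,\qquad j\ne i .
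\end{equation}
Let $h_i^*$ solve $u_i'(h_i^*)=p_i/\zeta_i$, and let
\[
\mathcal O=\{h_1>h_1^*,\ h_2>h_2^*\}=\{n_1>0,\ n_2>0\}.
\]
By assumption $\bar h\in\mathcal O$. By \eqref{eq:lbar}, $\bar h$ solves the system at $Z=Z_0$, with $v=0$. Differentiating the system in $Z$ gives
\begin{equation}\label{eq:ode}
\begin{pmatrix}u_1''v/\zeta_2&-n_1\\ -n_2&-u_2''v/\zeta_1\end{pmatrix}
\begin{pmatrix}dh_1/dZ\\ dh_2/dZ\end{pmatrix}
=\begin{pmatrix}\pi_1\\ \pi_2\end{pmatrix}.
\end{equation}
The matrix is the Jacobian with respect to $h$. Its determinant is
\[
-\frac{u_1''u_2''}{\zeta_1\zeta_2}\,v^2-n_1n_2,
\]
which is negative in $\mathcal O$. Let $h(Z)$, for $Z_-<Z<Z_+$, be the maximal solution of \eqref{eq:ode} in $\mathcal O$ with $h(Z_0)=\bar h$. We show that it is global.

\smallskip
\emph{Step 1: the sign of $v$.} At a zero of $v$, equation \eqref{eq:ode} gives $dh_1/dZ=-\pi_2/n_2$ and $dh_2/dZ=-\pi_1/n_1$. Therefore
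\[
\frac{dv}{dZ}=-1+\frac{\zeta_2\pi_2}{n_2}-\frac{\zeta_1\pi_1}{n_1}=1-\frac{p_1}{n_1}-\frac{p_2}{n_2}<1-\zeta_2-\zeta_1=0 .
\]
So $Z_0$ is the only zero, and $v$ has the sign of $Z_0-Z$. Exchanging the agents reverses the signs of $Z$ and $v$. It is thus enough to treat $Z\le Z_0$, where $v\ge0$.

\smallskip
\emph{Step 2: $h$ is bounded, uniformly in $m$.} Suppose that $H\to\infty$ along a sequence of points $(Z,m)$ with $Z\le Z_0(m)$. We may assume that $m$ converges. Since $u_1$ is sublinear,
\[
\pi_1v=\lambda_1+p_1H-u_1(h_1)\to+\infty .
\]
Hence $\pi_1>0$, that is, $q_1>p_1$. So $h_1$ is bounded and $h_2\to\infty$. It follows that $\pi_2$ and $n_2$ tend to $p_2/\zeta_1$, and that $u_2(h_2)-q_2h_2$ tends to $\sup u_2\in\{0,+\infty\}$.

Equation \eqref{eq:exp} for $i=2$ now shows that $Z$ is bounded below, hence bounded. Equation \eqref{eq:exp} for $i=1$ then shows that $n_1h_2$ is bounded, so $h_1\to h_1^*$. Passing to the limit in the equation for $i=2$, along a subsequence, we find
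\[
\lambda_2=\sup u_2-\frac{p_2}{\zeta_1}(h_1^*+Z).
\]
But $h_1^*+Z<\bar h_1+Z_0=\zeta_1\bar H$. So the right side exceeds $u_2(\bar h_2)-p_2\bar H=\lambda_2$, a contradiction.

\smallskip
\emph{Step 3: the curve does not reach $\partial\mathcal O$.} Suppose $Z_->-\infty$. By Step 2 and maximality, $h(Z)$ has a limit point $\tilde h\in\partial\mathcal O$ as $Z\downarrow Z_-$. This point solves the system at $Z_-$, with $v\ge0$.

Suppose first that $v>0$ there. The determinant is then nonzero, so the curve extends smoothly through $(Z_-,\tilde h)$. If $n_1=0$, then $\pi_1=p_1/\zeta_1>0$, and \eqref{eq:ode} gives $dh_1/dZ=\zeta_2\pi_1/(u_1''v)<0$. If $n_2=0$, then $\pi_2=-p_2/\zeta_2<0$, and $dh_2/dZ=-\zeta_1\pi_2/(u_2''v)<0$. In both cases $h(Z)\notin\mathcal O$ for $Z$ slightly above $Z_-$, which is false.

Suppose next that $v=0$. Then
\[
u_i(\tilde h_i)-u_i(\bar h_i)=p_i(\tilde H-\bar H),\qquad i=1,2 .
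\]
Both differences $\tilde h_i-\bar h_i$ have the sign of $\tilde H-\bar H$, which is nonzero because $\tilde h\ne\bar h$. Between $\tilde h_i$ and $\bar h_i$ we have $u_i'<p_i/\zeta_i$. Hence $|\tilde h_i-\bar h_i|>\zeta_i|\tilde H-\bar H|$. Summing over $i$ gives $|\tilde H-\bar H|>|\tilde H-\bar H|$, which is absurd.

\smallskip
The curve is therefore global, and $(a)$ and $(b)$ hold. Continuity in $(Z,m)$ follows from continuous dependence in \eqref{eq:ode}. Finally, $h$ stays in a compact subset of $(0,\infty)^2$. So $\pi$, $\pi_iv$ and $v+Z$ are bounded, which gives $(c)$.
\end{proof}

We now solve \eqref{eq:alg} for all $y$ and for complex parameters, using principal branches of powers and logarithms. Let $I_r$ be the open $r$-neighbourhood of $I$ in $\mathbb C$, and let $s^\flat$ be the point of $I$ nearest to $s$. In \eqref{eq:par}, treat $U$ and $P=\partial_sU$ as independent variables in $\mathbb C^2$. Put
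\[
\Delta=|U-\bar U(s^\flat)|+|P-\partial_s\bar U(s^\flat)| .
\]

\begin{Lemma}\label{lem:normal}
There are $\delta,L>0$ and $R>1+\max|Z_0|$ such that, for all large $\nu$, system \eqref{eq:alg} has a solution $\pi=\Pi(y,s,U,P)$ for $y\in[0,1]$, $s\in I_\delta$ and $\Delta<\delta$. The map $\Pi$ is smooth, holomorphic in $(s,U,P)$, and real for real arguments. For each $\nu$ its first derivatives are bounded, and
\begin{equation}\label{eq:decay}
|\Pi|\le\frac{\kappa}{1+\nu|y-\zeta_1|}.
\end{equation}
For real arguments we have $p_i>0$ and $1/L\le h_i\le L$, and
\begin{equation}\label{eq:zones}
\begin{aligned}
|h-h^0(Z,m)|&\le\kappa(\Delta+1/\nu)&&\text{if }|Z|\le2R,\\
|v+Z|&\le|Z|/2&&\text{if }|Z|\ge2R .
\end{aligned}
\end{equation}
\end{Lemma}

\begin{proof}
For small $\delta$, the parameter $p$ stays in a compact subset of $\{\operatorname{Re}p_i>0\}$, and $\lambda$ is bounded. Choose $\eta_1>0$ such that $h$ is holomorphic, bounded and bounded away from zero for $|\pi|\le2\eta_1$.

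\emph{Large $Z$.} The system is the fixed point equation
\[
\pi_i=\big(\lambda_i+p_iH-u_i(h_i)\big)/v,\qquad v=-Z+O(1).
\]
On the ball $|\pi|\le\eta_1$, the right side and its derivatives are $O(1/|Z|)$. So for $R$ large and $|Z|\ge R$ there is exactly one solution in that ball. It is analytic in the parameters, with bounded derivatives, and satisfies $|\pi|\le\kappa/|Z|$ and $|v+Z|\le|Z|/2$. By Lemma \ref{lem:cell}$(c)$, we may also assume $|\pi^0|\le\eta_1/2$ for $|Z|\ge R$.

\emph{Bounded $Z$.} The solutions $\pi^0(Z,m)$ with $|Z|\le3R$ and $m\in[0,M]$ form a compact family of nondegenerate solutions. The implicit function theorem gives $\delta_1>0$ and $\eta_2\in(0,\eta_1/2]$ with the following property. For complex parameters within $\delta_1$ of $(Z,\zeta_1,\bar p(m),\bar\lambda(m))$, there is exactly one solution within $\eta_2$ of $\pi^0(Z,m)$. It lies within $\eta_2/2$ of that point, and it is holomorphic with uniformly bounded derivatives.

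If $|\operatorname{Re}Z|<3R$, then $y-\zeta_1=O(1/\nu)$. The actual parameters then lie within $\kappa(\Delta+|s-s^\flat|+1/\nu)$ of the reference point
\[
\big(\operatorname{Re}Z,\ \zeta_1,\ \bar p(e^{s^\flat}),\ \bar\lambda(e^{s^\flat})\big).
\]
This distance is below $\delta_1$ for small $\delta$ and large $\nu$, and we take the corresponding solution. By uniqueness, the reference point can be frozen locally, so this solution is analytic.

Where $R<|\operatorname{Re}Z|<3R$, both solutions lie in the ball $|\pi|\le\eta_1$, so they coincide. Together they define $\Pi$. The estimates follow from the two constructions and the boundedness of $\chi$.
\end{proof}

The HJB system now reads $\partial_yU=\Pi(y,s,U,\partial_sU)$. We solve it with a version of the theorem of \citet{Nir72} and \citet{Nis77}. Since we need uniform constants, we include a proof, using weighted norms as in \citet{Saf95}.

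\begin{Lemma}\label{lem:CK}
For $r,\delta_0\in(0,1]$ there is $T_0>0$ with the following property. Let $\Phi(y,s,w,\omega)$ be continuous for $y\in[y_0,y_1]$, $s\in I_{2r}$ and $|w|,|\omega|<2\delta_0$, where $w$, $\omega$ and $\Phi$ lie in $\mathbb C$ or in $\mathbb C^2$. Let $\Phi$ be holomorphic in $(s,w,\omega)$ and real for real arguments. Suppose that $|\Phi|\le\mu(y)$, where $\mu>0$ is continuous and $T=\int_{y_0}^{y_1}\mu\le T_0$. Then the problem
\[
\partial_yw=\Phi(y,s,w,\partial_sw),\qquad w(s,y_0)=0,
\]
has a solution on $I_{r/2}\times[y_0,y_1]$ that is holomorphic in $s$, real for real $s$, and bounded by $T$.
\end{Lemma}

\begin{proof}
With the variable $\tau=\int_{y_0}^y\mu\in[0,T]$ in place of $y$, we may assume $|\Phi|\le1$. For $s\in I_r$ and $|w|,|\omega|\le\delta_0$, Cauchy's estimates bound the derivatives of $\Phi$ in $s,w,\omega$ by a constant $A=A(r,\delta_0)\ge1$. Put
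\[
a=16A/\delta_0,\qquad T_0=r/(2a),\qquad d(s,\tau)=r-\operatorname{dist}(s,I)-a\tau .
\]
We work on the set $\{d>0\}$, which contains $I_{r/2}\times[0,T]$. Write $\mathcal I\xi=\int_0^\tau\xi$.

Suppose $\xi$ is holomorphic in $s$ and $|\xi|\le d^{-1/2}$. Cauchy's estimate on a disc of radius $d/2$ gives $|\partial_s\xi|\le3d^{-3/2}$. Integrating in $\tau$, we get
\begin{equation}\label{eq:nagumo}
|\mathcal I\xi|\le2/a,\qquad|\partial_s\mathcal I\xi|\le(6/a)\,d^{-1/2}.
\end{equation}

Let $\mathcal S$ be the set of continuous $\xi$, holomorphic in $s$ and real for real $s$, with $|\xi|\le1$ and $|\partial_s\xi|\le2Ad^{-1/2}$. It is complete for the norm $\sup d^{1/2}|\xi|$. For $\xi\in\mathcal S$ and $w=\mathcal I\xi$, we apply \eqref{eq:nagumo} to $\xi$ and to $\partial_s\xi/(2A)$. This gives
\[
|w|\le2/a\le\delta_0,\qquad|\partial_sw|\le4A/a\le\delta_0,\qquad|\partial_s^2w|\le(12A/a)\,d^{-1/2}.
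\]
So $\mathcal T\xi=\Phi(\tau,s,w,\partial_sw)$ is defined, and
\[
|\partial_s\mathcal T\xi|\le A(1+16A/a)\,d^{-1/2}\le2Ad^{-1/2}.
\]
Thus $\mathcal T$ maps $\mathcal S$ into itself. By \eqref{eq:nagumo}, its Lipschitz constant is at most $8A/a\le1/2$. If $\xi$ is its fixed point, then $w=\mathcal I\xi$ is the required solution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:folk}}]
\emph{Step 1: analytic data.} Fix $\eps'\in(0,\delta/4)$. We claim that there is a pair of polynomials $Q$ in $m=e^s$ with
\[
|Q-\bar U|+|\partial_sQ-\partial_s\bar U|<\eps'\quad\text{on }I .
\]
The function $\partial_s\bar U=m\,d\bar U/dm$ has a limit at $m=0$, and this limit is zero because $\bar U$ is bounded. So, as $\eta\downarrow0$, the functions $m\mapsto\bar U(\eta+(1-\eta/M)m)$ converge to $\bar U$ in the above sense. They are $C^1$ on $[0,M]$, and Weierstrass' theorem proves the claim.

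The $s$-derivatives of $Q$ are bounded on $I_1$. Choose $r<\min(1,\delta)/2$ so small that $(Q,\partial_sQ)$ satisfies $\Delta<\delta/2$ on $I_{2r}$.

\smallskip
\emph{Step 2: the equilibrium.} Apply Lemma \ref{lem:CK} to
\[
\Phi=\Pi(y,s,Q+w,\partial_sQ+\omega),
\]
starting at $y=\zeta_1$ and moving in each direction. The numbers $r$ and $\delta_0=\min(1,\delta/8)$ do not depend on $\nu$. By \eqref{eq:decay}, $T\le\kappa\nu^{-1}\ln\nu$. So for large $\nu$ we obtain a solution $U=Q+w$ of the HJB system on all of $I\times[0,1]$. By Cauchy's estimate it satisfies
\begin{equation}\label{eq:close}
\Delta\le2\eps' .
\end{equation}
Differentiating the equation repeatedly shows that $U$ is $C^\infty$.

For fixed $\nu$, the functions $w$ and $\partial_yw$ are bounded on $I_{r/2}\times[0,1]$, so their $s$-derivatives are bounded on $I\times[0,1]$. The equation then bounds $\partial_y^2w$. Hence $h$ has bounded first derivatives in $(s,y)$, and $\psi_i=mh_i$ is Lipschitz on $\X$. Since $\psi_i\le Lm$, we have $\psi_i\in\mathbb A_i$ for large $\nu$.

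The lower bound on $V^i$ in Lemma \ref{lem:ver} holds because $U$ is bounded. The upper bound holds because $p_i>0$ makes $V^i$ increasing along rays. So $\psi$ is an MPE with payoffs $V^i$. This proves $(i)$, and $(ii)$ follows from \eqref{eq:close} if $2\eps'\le\eps$.

\smallskip
\emph{Step 3: the equilibrium path.} By Lemma \ref{lem:cell}, we can choose $\eta\in(0,1/2)$ such that $|h^0(Z,m)-\bar h(m)|\le\eps/2$ whenever $|Z-Z_0(m)|\le2\eta$.

Lemma \ref{lem:cell}$(b)$, compactness, \eqref{eq:zones} and \eqref{eq:close} give a constant $\kappa_\eta>0$ such that, for small $\eps'$ and large $\nu$,
\[
v\,\operatorname{sign}(Z-Z_0(m))\le-4\kappa_\eta(1+|Z|)\qquad\text{if }|Z-Z_0(m)|\ge\eta .
\]
Along a path, $Z'=(\nu-\partial_y\chi)v-(\partial_s\chi)s'$, where $\partial_y\chi$, $\partial_s\chi$ and $s'$ are bounded. So under the same condition, and for large $\nu$,
\begin{equation}\label{eq:fast}
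Z'\operatorname{sign}(Z-Z_0(m))\le-\nu\kappa_\eta(1+|Z|).
\end{equation}

Since $|m'|\le\kappa$, there is $\tau\in(0,\eps]$, independent of $\nu$ and of the path, such that $Z_0(m(\cdot))$ varies by at most $\eta$ on intervals of length $\tau$. Fix $t\ge\eps$. On $[t-\tau,t]$, the distance from $Z$ to the constant $Z_0(m(t))$ decreases at the rate \eqref{eq:fast} whenever it is at least $2\eta$. Initially this distance is $O(\nu)$. It therefore falls to $2\eta$ within a time $O(\nu^{-1}\ln\nu)<\tau$, and it cannot rise above $2\eta$ afterwards.

Hence $|Z(t)-Z_0(m(t))|\le2\eta$. By \eqref{eq:zones}, $|h(t)-\bar h(m(t))|\le\eps$ for small $\eps'$ and large $\nu$. This is $(iii)$.
\end{proof}

\subsection{Other Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:conv}}]
$(i)$ Take $i=1$ and drop the index on $u$, $\rho$ and $V$. By stationarity it is enough to consider $t=0$, and we may assume $X_2'(0)\ne0$. Write the state equation as $X'=\mathcal F(X)-c$. By assumption, $\mathcal F_1$ is nondecreasing in $x_2$.

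The idea is to let agent 1 run through her equilibrium stock path at a different speed. Take $\eta$ small, with the sign of $X_2'(0)$. Take $\tau>0$ so small that $\eta X_2'>0$ and $c_1+\eta X_1'>0$ on $[0,\tau]$. Define $\vartheta$ by $\vartheta(0)=0$, with $\vartheta'=1-\eta$ up to time $\tau/(1-\eta)$ and $\vartheta'=1$ afterwards. Set
\[
\tilde X_1=X_1\circ\vartheta,\qquad
\tilde X_2'=(\mathcal F_2-\psi_2)(\tilde X),\quad\tilde X_2(0)=x_2,\qquad
\tilde c_1=\mathcal F_1(\tilde X)-\tilde X_1' .
\]
For the moment, the second argument of $\mathcal F$ and $\psi_2$ is truncated to $[0,M-\tilde X_1]$, and both maps are set to zero at the origin.

Since $(1-\vartheta')\,X_2'\circ\vartheta\ge0$, the function $X_2\circ\vartheta$ is a subsolution of the scalar Lipschitz equation for $\tilde X_2$. So $\tilde X_2\ge X_2\circ\vartheta$. The monotonicity of $\mathcal F_1$ then gives
\[
\tilde c_1\ge c_1\circ\vartheta+(1-\vartheta')\,X_1'\circ\vartheta\ge0 .
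\]
It follows that the total mass cannot increase while it exceeds $M$. So the truncation is never active, and $\tilde c_1$ is a feasible deviation. The equilibrium property gives
\begin{multline*}
\int_0^{\tau/(1-\eta)}e^{-\rho t}u\big((c_1+\eta X_1')\circ\vartheta\big)\,dt+e^{-\rho\tau/(1-\eta)}V(X(\tau))\\
\le V(x)=\int_0^\tau e^{-\rho t}u(c_1)\,dt+e^{-\rho\tau}V(X(\tau)).
\end{multline*}
The last equality shows that $V(X(\tau))\to V(x)$ as $\tau\to0$. Subtract the two sides, divide by $\tau$ and let $\tau\to0$. After multiplying by $1-\eta$ we get, at $t=0$,
\[
u(c_1+\eta X_1')-u(c_1)\le\eta\,\big[\rho V(x)-u(c_1)\big].
\]
Dividing by $|\eta|$ and letting $\eta\to0$ proves \eqref{eq:ineq}.

$(ii)$ Consider a sustaining sequence. By \eqref{eq:mix} and Gronwall's lemma, $m(\cdot)\to\bar m$ locally uniformly, and $X\to\bar m\zeta$ in $L^1_{loc}$. So $g_i(X)-c_i$ converges in $L^1_{loc}$ to $e_i:=g_i(\bar m\zeta)-\bar c_i(\bar m)$. The kernel in \eqref{eq:flow} is an approximate identity, so $S\to\zeta_2e_1-\zeta_1e_2$ in $L^1_{loc}((0,\infty))$. Therefore
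\[
X_1'=g_1-c_1-S\ \longrightarrow\ \zeta_1(e_1+e_2)=\zeta_1\bar m',
\]
and likewise $X_2'\to\zeta_2\bar m'$. Along a subsequence, $X'$ and $c$ converge almost everywhere.

Next, fix $t$ and split the payoff of agent $i$ into the integrals over $[0,t]$ and $[t,\infty)$. We have $u_i(c_i)\le u_i(\bar c_i)+u_i'(\bar c_i)(c_i-\bar c_i)$. With \eqref{eq:tail}, this shows that the upper limit of each part is at most the corresponding part for the rule. The sum converges to the payoff of the rule, so each part converges. Hence $V^i(X(t))\to W_i(\bar m(t))$.

We can now pass to the limit in \eqref{eq:ineq}. By \eqref{eq:W}, for almost every $t$,
\[
\zeta_j\,(\bar m')^2\,\big[W_i'(\bar m)-\zeta_iu_i'(\bar c_i(\bar m))\big]\ge0 .
\]
Let $t\to0$ and use $\bar m'(0)\ne0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:zonal}}]
The stakes $k_i/\Lambda$ of a proportional rule increase strictly when $k$ is replaced by $(1+\eta)k$ with $\eta>0$ small.

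$(i)$ The rule with $k=\zeta$ has stakes $\zeta_i$. So Theorem \ref{thm:folk} applies to $k=(1+\eta)\zeta$. By \eqref{eq:planner}, $|W|\le\kappa m^{1-\sigma}$ if $\sigma\ne1$. Hence $|W_i^k-W_i^\zeta|\le\kappa\eta\,m^{1-\sigma}$ for every $\sigma$, and also $|k_i-\zeta_i|\,C\le\kappa\eta\,m$. This gives the estimates on payoffs and extraction, with any prescribed accuracy $\eps_1\le\eps$.

For $t\ge\eps_1$, the growth rate $m'/m$ is then within $2\eps_1$ of $(G-C)/m$. This function is continuous on $[0,M]$ and has the sign of $m^*-m$ there. For small $\eps_1$, every path thus enters $[m^*-\eps,m^*+\eps]$ and stays in it.

$(ii)$ By \eqref{eq:gap}, $\int_0^\infty e^{-\rho t}\mathcal D_i\,dt\to0$ along the sequence. The efficient path stays in a compact subset of $(0,M]$, so strict concavity gives
\[
\mathcal D_i\ge\kappa\min\big(|c_i-\bar c_i|,\ |c_i-\bar c_i|^2\big).
\]
Hence the extraction paths converge in $L^1_{loc}$, and the efficient rule with shares $\alpha$ is sustainable from $x$. As $m\ne m^*$, Theorem \ref{thm:conv} gives $\alpha_i=a_i\ge\zeta_i$ for $i=1,2$. Both pairs sum to one, so $\alpha=\zeta$.

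$(iii)$ Necessity follows from Theorem \ref{thm:conv} at $m=M$, where $G\le0$. For sufficiency, Theorem \ref{thm:folk} shows that the rules $(1+\eta)k$ are sustainable from every state. Their paths and payoffs converge to those of $k$ as $\eta\to0$, and a diagonal argument concludes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:net}}]
On a reversible network, $D+B$ is self-adjoint for the inner product with weights $\zeta_i$. Take an orthonormal basis of eigenvectors $\ell^1=\e,\ell^2,\dots,\ell^n$. Then $\sum_k\ell_1^k\ell_2^k=0$, and the first term equals $1$. So $\ell_1^k\ell_2^k<0$ for some $k$, and $\pm\ell^k$ is the required eigenvector.

In general, $\ell$ is not a multiple of $\e$. By strong connectedness its eigenvalue is $-\mu$ for some $\mu>0$. Define
\[
\hat x_1=\frac{\langle\ell,x\rangle-\ell_2m}{\ell_1-\ell_2},\qquad\hat x_2=m-\hat x_1 .
\]
From \eqref{eq:state} we get
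\[
\hat X_i'=\varphi(m)\hat X_i-\nu\mu\,(\hat X_i-\alpha_im)-c_i,\qquad i=1,2 .
\]
This is the two-region equation with $\alpha$ in place of $\zeta$, speed $\nu\mu$, $\phi=\varphi(m)$ and $\chi=0$. Moreover $\partial\hat x_i/\partial x_j$ is the identity matrix for $i,j\in\{1,2\}$. So a solution of the two-region HJB system, read as a function of $\hat x$, solves \eqref{eq:hjb} on the network.

The ratio $y=\hat x_1/m$ ranges over a compact interval that may be larger than $[0,1]$. Lemmas \ref{lem:normal} and \ref{lem:CK} use only the boundedness of this interval, and \eqref{eq:bdry} follows from (N). Under (S1), the proof of Theorem \ref{thm:folk} therefore applies to the rule $\bar c_i=(1+\eta)\alpha_i\Theta m$, whose stakes exceed $\alpha_i$. Taking $\eta$ small gives the result.

Under (S3), $\phi$ is unbounded, but it drops out. For the same rule, $\bar h$, $\bar p_i=1/\Theta$, $\bar\lambda$ and $Z_0$ are constant. We look for $V^i=W_i(m)+w_i(y)$. Then $p=\bar p$ and $\lambda=\bar\lambda+\rho w$, so the parameters of \eqref{eq:alg} do not involve $s$. The proof of Lemma \ref{lem:normal} turns the HJB system into an ordinary differential equation $dw/dy=\Pi(y,w)$, defined for small $|w|$ and satisfying \eqref{eq:decay}. For large $\nu$, its solution with $w(\alpha_1)=0$ exists on the whole interval and is $O(\nu^{-1}\ln\nu)$. Steps 2 and 3 of the proof of Theorem \ref{thm:folk} now apply. The bound on $s'$ is not needed, since $\chi=0$.
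\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:res}}]
\emph{Step 1: the HJB equation.} Let $H=\sum_ic_i/m$. By (R), the share of the reserves satisfies
\begin{equation}\label{eq:res}
y'=\nu(\beta-y)+yH=(\nu-\Theta)(y^*-y)+y(H-\Theta).
\end{equation}
We look for a common value $V=m^{1-\sigma}U(s,y)+\iota s$, with $\pi,p,\lambda$ as in \eqref{eq:par} and $\phi=\varphi(m)$. For $i\in F$ we have $m\partial_{x_i}=\partial_s-y\partial_y$. So each agent extracts $mh$, where $u'(h)=q:=p-y\pi$. Equation \eqref{eq:hjb} becomes
\[
\mathcal H(q)-\nu(y-\beta)\pi=\lambda,\qquad\mathcal H(q):=u(h)-fqh .
\]
For $y>0$ we now put $Z=\nu(y-\beta)/y$, and the equation reads
\begin{equation}\label{eq:scalar}
\mathcal H(q)+Z(q-p)=\lambda .
\end{equation}
The variable $Z$ is increasing in $y$ and equals $\Theta$ at $y^*$. Explicitly,
\[
\mathcal H(q)=-\Big(f+\frac1{\sigma-1}\Big)q^{1-1/\sigma}\quad(\sigma>1),\qquad
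\mathcal H(q)=-\ln q-f\quad(\sigma=1).
\]
In both cases $\mathcal H$ is strictly convex, $\mathcal H(q)/q\to0$ at infinity, and $\mathcal H(0^+)=\sup u$.

\smallskip
\emph{Step 2: two branches.} The planner's rule has stakes $1/f$. Its data are the constants
\[
\bar p=u'(\Theta/f)/f,\qquad\bar\lambda=u(\Theta/f)-\bar p\,\Theta=\max_{h>0}\big[u(h)-f\bar ph\big].
\]
The maximum is attained only where $u'(h)=f\bar p$. As $f\ge2$, it follows that $\mathcal H(\bar p)<\bar\lambda$.

Consider \eqref{eq:scalar} with these data. For $Z\ge\Theta$, the left side tends to $+\infty$ with $q$, so there is a unique root $q_+(Z)>\bar p$. Substitution shows that $q_+(\Theta)=f\bar p$. For $Z\le\Theta$, the limit of the left side at $q=0$ is at least $\sup u-\Theta\bar p>\bar\lambda$. So there is a unique root $q_-(Z)\in(0,\bar p)$. By convexity both roots are simple, and $q_\pm(Z)\to\bar p$ as $Z\to\pm\infty$.

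We repeat the proof of Lemma \ref{lem:normal}, with $q_+$ on $\{y\ge y^*\}$ and $q_-$ on $\{y\le y^*\}$. Where $\nu|y-\beta|$ is bounded, we use the simple root. Where it is large, we use the contraction
\[
\pi=\frac{\mathcal H(p-y\pi)-\lambda}{\nu(y-\beta)} .
\]
On each side this gives an equation $\partial_yU=\Pi^\pm$ with $|\Pi^\pm|\le\kappa/(1+\nu|y-\beta|)$.

Write $V=\bar V+m^{1-\sigma}w$, and solve on each side with $w=0$ at $y=y^*$. Under (S1) we use Lemma \ref{lem:CK}. No approximation of the data is needed, since $m^{\sigma-1}\bar V$ is an affine function of $e^{(\sigma-1)s}$. Under (S3) we solve an ordinary differential equation, as in the previous proof. In both cases $|w|+|\partial_sw|\le\kappa\nu^{-1}\ln\nu$.

We obtain a locally Lipschitz function $V$ that satisfies the bounds of Lemma \ref{lem:ver}. We also obtain smooth Lipschitz strategies $\psi^\pm=mh^\pm\le Lm$, and \eqref{eq:hjb} holds on each side. On the threshold, $(p,\lambda)=(\bar p,\bar\lambda)$ and $Z=\Theta$, so $h^+=\Theta/f$ there. On $\{y\le y^*\}$ we have $q\le\frac32\bar p<f\bar p$ for large $\nu$. Hence $fh^-\ge\Theta+\kappa_0$ for some $\kappa_0>0$ independent of $\nu$.

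\smallskip
\emph{Step 3: the outcome.} Below the threshold, \eqref{eq:res} gives
\[
y'\ge(\nu-\Theta-\kappa_0)(y^*-y)+\kappa_0y^* .
\]
So the threshold is reached from below within a time $\kappa\nu^{-1}\ln\nu$, and it cannot be left downwards. It is invariant for the locally Lipschitz field generated by $\psi^+$. So it cannot be left upwards, and paths that start above it stay above it. On the threshold, $y'=0$ forces $H=\Theta$. Every agent takes at least $\Theta m/f$ there, so each takes exactly that amount. The outcome is thus unique and satisfies $(ii)$.

\smallskip
\emph{Step 4: deviations.} Consider any outcome of a deviation by agent $i$. Off the threshold, \eqref{eq:dpp} follows from \eqref{eq:hjb}. At almost every time with $y=y^*$ we have $y'=0$, hence $H=\Theta$. Each rival takes at least $\Theta m/f$, so $c_i\le\Theta m/f$. The locally absolutely continuous function $V(X)-\bar V(m)$ vanishes at these times, so its derivative vanishes at almost all of them. There, by \eqref{eq:W},
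\[
\tfrac d{dt}V(X)=\bar V'(m)\big(G(m)-\Theta m\big)=\rho V(X)-u(\Theta m/f)\le\rho V(X)-u(c_i).
\]
So \eqref{eq:dpp} holds almost everywhere, with equality when nobody deviates. The proof of Lemma \ref{lem:ver} now shows that the profile is an equilibrium with payoff $V$. The bound on $w$ gives $(i)$.
\end{proof}

\end{document}
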